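# Finding the limits of estimation in two-stage experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage design of Basse and Feller (2018), households are randomized and then one member of each treated household is treated. We determine, to second order, how far any design or estimator can improve on their unbiased estimators in worst-case mean squared error. We assume outcomes in $[0,1]$, no interference across the $N$ households, and household weights $W_i$ within a constant factor of $1/N$. For bounded household sizes, the minimax risk is
$$\sum_i W_i^2-(1.617\ldots+o(1))\Big(\sum_i W_i^3/r_i\Big)^{2/3}.$$
The first term is the exact minimax risk of unbiased estimation. For the primary effect, $r_i$ is the household size. For the spillover effect under stratified interference, $r_i$ is 2 in households of two and 1 in all larger households. A single eigenvalue formula covers arbitrary sizes and shows that the second term changes form when the harmonic mean of the $r_i$ reaches order $N^{1/4}$. Our lower bound holds even for designs that adapt to earlier outcomes. It is attained, to second order, by the original design with half the households treated, followed by shrinkage within strata defined by size and weight. For household-weighted effects, we also show that ignoring size can forfeit a constant fraction of the gain.

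## 1 Introduction

Two-stage randomization lets researchers separate the effect of treating a person from the effect on the people around them (Hudgens and Halloran, 2008). Basse and Feller (2018) study the version in which exactly one member of each treated household is treated. They allow household sizes to vary and give unbiased estimators of primary and spillover effects under both household and individual weights. They also recommend post-stratifying by size. We ask how much precision remains to be gained if unbiasedness is dropped and the assignment rule is chosen freely.

The closest earlier result concerns experiments without households. Sudijono, Dobriban and Tchetgen Tchetgen (2026) show that the minimax risk for the sample average effect with binary outcomes is $N^{-1}-CN^{-4/3}+o(N^{-4/3})$, where $C$ comes from the Airy function. They attain it with Bernoulli randomization and nonlinear shrinkage. The connection between second-order minimaxity and a principal eigenvalue goes back to Levit (1980) and Bickel (1981), and we rely on it here. Other work treats minimax unbiased estimation in surveys (Aronow and Lopatto, 2026) and minimax bounds on networks (Kandiros, Harshaw and Sävje, 2026; Karwa and Airoldi, 2026). For two-stage experiments, Baird et al. (2018) optimize the design for standard estimators.

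We make three contributions, all for bounded outcomes and weights of comparable magnitude. First, we find the second-order minimax risk for each of Basse and Feller's estimands, uniformly over household sizes. The one-stage expansion is the case of equally weighted households of size one. Primary and spillover effects are equally hard to estimate at first order but differ at second order, and the primary effect has a further regime for large households.

Second, our lower bound covers sequential designs that react to observed outcomes. Such designs gain nothing, even at second order, over balanced complete randomization.

Lastly, we construct an estimator that attains the bound. With varying sizes, the difficulty is that the biases from shrinking different strata add up, while their variance reductions do not interact. We resolve this by splitting one optimal shrinkage function into monotone pieces, one per stratum. In general, shrinking the pooled estimate is not enough.

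Sections 2 and 3 give the setting and estimands. Section 4 states the risk bounds, and Section 5 constructs the estimator. Section 6 evaluates the expansion for the motivating example, and Section 7 discusses open questions. All proofs are in the supplementary materials at the end.

### 1.1 Motivating example: Student absenteeism

Basse and Feller analyze an attendance intervention in Philadelphia with 8,654 students in 3,876 households of sizes two through seven. One of their outcomes, chronic absence, is binary. At this sample size, one might expect second-order terms to be negligible. Their relative order is $N^{-1/3}$, however, and for these household sizes the second term of our expansion is 6 to 9 percent of the first.

## 2 Setup and assumptions

### 2.1 Potential outcomes

Household $i=1,\dots,N$ has $n_i\ge2$ members. For the primary effect we also allow $n_i=1$. Each household is either a control, $H_i=0$, or has exactly one treated member, $H_i=1$. Potential outcomes are fixed.

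**Assumption 1 (Bounded outcomes and partial interference).** All potential outcomes lie in $[0,1]$, and a household's outcomes depend only on its own assignment.

**Assumption 2 (Stratified interference).** An untreated member's outcome does not depend on which other member is treated.

Under both assumptions, member $j$ has outcome $Y_{ij}(1,1)$ if treated, $Y_{ij}(1,0)$ if another member is treated, and $Y_{ij}(0,0)$ in a control household. We always impose Assumption 1. We study the spillover effect both with and without Assumption 2.

### 2.2 Assignment mechanisms

A *design* visits each household once. It chooses the next household, its arm, and its treated member using the known sizes and weights, external randomization, and all outcomes observed so far. Ordinary randomized designs are the special case that ignores outcomes.

The *balanced two-stage design* treats a simple random sample of $\lfloor N/2\rfloor$ households and independently selects a uniformly random member of each.

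## 3 Estimands

Let $c_i$ be the mean outcome of household $i$ under control. Let $y_{ij}$ be the relevant summary when member $j$ is treated. For the primary effect, this is member $j$'s outcome. For the spillover effect, it is the mean outcome of the other $n_i-1$ members. Write $Y_i^{\rm obs}$ for whichever of $c_i,y_{i1},\dots,y_{in_i}$ is observed. The estimand is
$$\tau=\sum_iW_i\tau_i,\qquad \tau_i=\bar y_i-c_i,\qquad \bar y_i=\frac1{n_i}\sum_jy_{ij},$$
where the known weights sum to one. Household weights (HW) are $W_i=1/N$. Individual weights (IW) are $W_i=n_i/n^+$, where $n^+=\sum_in_i$.

**Assumption 3 (Comparable weights).** For a fixed constant $M$, we have $M^{-1}\le NW_i\le M$ for all $i$.

This places no restriction on sizes under HW. Under IW, it holds when the ratio of the largest size to the smallest is bounded.

**Definition 1 (Effective size).** The effective size $r_i$ of household $i$ is as follows.

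| Estimand and model | $r_i$ |
|---|---|
| Primary effect | $n_i$ |
| Spillover effect, with Assumption 2 | $2$ if $n_i=2$, and $1$ if $n_i\ge3$ |
| Spillover effect, without Assumption 2 | $n_i$ |

We write $\bar r=N/\sum_i r_i^{-1}$ for the harmonic mean.

For each row, the minimax risk is
$$R^*=\inf_{\text{design},\,\hat\tau}\ \sup_Y\ E(\hat\tau-\tau)^2,$$
where the supremum is over all potential outcomes allowed by the model. Throughout, $v=\sum_iW_i^2$.

## 4 Minimax risk

### 4.1 Unbiased estimation

We begin with a benchmark. It is an experimental analogue of the survey sampling bound of Aronow and Lopatto (2026).

**Proposition 1 (Unbiased benchmark).** Under Assumption 1, the smallest worst-case risk over designs and unbiased estimators is exactly $v$. Under two-stage complete randomization with any arm sizes, Basse and Feller's unbiased estimator has worst-case risk at least $2v-1/N$.

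Since $v>1/N$ for unequal weights, their unstratified IW estimator can already be improved without bias. Any improvement below $v$ requires bias.

### 4.2 General estimators

Let $\Psi$ be the piecewise linear function that agrees with $x^2$ at the integers. Define
$$\kappa_r(t)=\frac{\Psi(2rt)}{2r^2},\qquad U(t)=\sum_iW_i^2\,\kappa_{r_i}\!\left(\frac{W_it}{v}\right),$$
and
$$\lambda=\inf\left\{\int\big(4v^2\varphi'^2+U\varphi^2\big):\ \int\varphi^2=1\right\}.\tag{1}$$
Thus $\lambda$ is the lowest eigenvalue of $-4v^2\,d^2/dt^2+U$ on the real line. It depends only on the sizes and weights.

**Theorem 4.1 (Second-order minimax risk).** Under Assumptions 1 and 3, for each row of Definition 1,
$$R^*=v-\{1+o(1)\}\lambda\qquad\text{as }N\to\infty,$$
uniformly over sizes and weights. The balanced two-stage design with the estimator of Section 5.1 attains this expansion. The same expansion holds if outcomes are restricted to be binary.

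Intuitively, the largest variance requires outcomes at the ends of $[0,1]$ and no treatment effect. A nonzero effect forces the variance down, which leaves room for some bias. The function $\kappa_r$ measures this forced reduction.

For the primary effect, binary outcomes allow a household's effect to move in steps of $1/n_i$, which gives the grid in $\kappa_r$. For the spillover effect under Assumption 2, the summaries $y_{ij}$ share members once $n_i\ge3$, and small steps then reduce the variance more than whole steps do. The factors of two arise because, in the hardest populations, about half the households have $c_i=1$ and cannot have a positive effect.

**Corollary 4.2 (Three regimes).** Assume the conditions of Theorem 4.1. Let $-\zeta=-1.0187\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$, and let $C_*=4^{1/3}\zeta=1.617\ldots$.

(a) If $\bar r/N^{1/4}\to0$, then
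$$R^*=\sum_iW_i^2-\{C_*+o(1)\}\Big(\sum_iW_i^3/r_i\Big)^{2/3}.$$

(b) If $\bar r/N^{1/4}\to\infty$, then
$$R^*=\sum_iW_i^2-\{2\sqrt2+o(1)\}\Big(\sum_iW_i^4\Big)^{1/2}.$$

(c) If $W_i=1/N$ and $r_i=\rho N^{1/4}$ for all $i$, then
$$R^*=N^{-1}-\{1+o(1)\}\,e(\rho)\,N^{-3/2},$$
where $e(\rho)$ is the lowest eigenvalue of $-4\,d^2/dx^2+\Psi(2\rho x)/(2\rho^2)$.

The corollary also measures the value of stratified interference, which Basse and Feller suggest relaxing. Consider the spillover effect with a common household size $n\ge3$. With the assumption, the gain over unbiased estimation is asymptotic to $C_*N^{-4/3}$, however large $n$ is. Without it, the gain is smaller by a factor $n^{2/3}$ when $n\ll N^{1/4}$, and it levels off at $2\sqrt2N^{-3/2}$ when $n\gg N^{1/4}$.

## 5 Estimation

### 5.1 Post-stratification with shrinkage

**Strata.** Let $\varepsilon=1/\log N$. Group households by the pair $(\lfloor\log_{1+\varepsilon}NW_i\rfloor,\lfloor\log_{1+\varepsilon}r_i\rfloor)$, giving all $r_i>N$ one separate value of the second coordinate. This yields strata $S_1,\dots,S_K$ with $K=O(\log^3N)$. Put
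$$N^{(k)}=|S_k|,\qquad w_k=\sum_{S_k}W_i,\qquad v_k=\sum_{S_k}W_i^2,\qquad\bar\omega_k=\frac{v_k}{vw_k}.$$
We estimate $\tau^{(k)}=\sum_{S_k}W_i\tau_i$ by
$$X_k=N^{(k)}\Big\{\operatorname*{mean}_{i\in S_k:\,H_i=1}W_i\big(Y_i^{\rm obs}-\tfrac12\big)-\operatorname*{mean}_{i\in S_k:\,H_i=0}W_i\big(Y_i^{\rm obs}-\tfrac12\big)\Big\},$$
with $X_k=0$ if either arm is empty. When weights are constant within strata, $\sum_kX_k$ is the usual post-stratified estimator (Miratrix, Sekhon and Yu, 2013; Basse and Feller, 2018).

**Scale.** Let $r^{(k)}$ be any effective size in $S_k$. If these sizes exceed $N$, set $r^{(k)}=\infty$ instead, with $\kappa_\infty(t)=2t^2$. Define
$$\kappa^{(k)}(t)=\kappa_{r^{(k)}}(\bar\omega_kt),\qquad\tilde U=\sum_kv_k\kappa^{(k)}.$$
Let $\ell>0$ solve $\tilde U(\ell)=v^2/\ell^2$, and call this common value $\Lambda$. For a truncation level $L\ge50$, set
$$Q_k(x)=\frac{v_k}{\Lambda}\,\kappa^{(k)}\big(\ell\min\{|x|,L\}\big),\qquad Q=\sum_kQ_k.$$

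**Shrinkage.** Let $\nu$ be the lowest eigenvalue of $-4\,d^2/dx^2+Q$, and let $\varphi$ be its positive, even, normalized eigenfunction. Define $f_k$ by
$$f_k(0)=0,\qquad f_k'(x)=\frac1{2\varphi(x)^2}\int_{-\infty}^xQ_k'\varphi^2.\tag{2}$$
The estimator is
$$\hat\tau^*=\sum_k\left\{X_k+\frac v\ell\,f_k\!\left(\frac{vX_k}{\ell v_k}\right)\right\},\tag{3}$$
with $L\to\infty$ sufficiently slowly.

Each $f_k$ is odd and nonincreasing, so it pulls its stratum estimate toward zero. For bounded sizes and large $N$, all the $f_k$ are multiples of $2\varphi'/\varphi$. Under HW or IW, their coefficients are then proportional to $\sum_{S_k}W_i^3/r_i$. The design does not depend on the estimand, so one experiment attains the bound for every estimand that satisfies Assumption 3.

### 5.2 Failing to account for household size

Under HW, the pooled difference in means is already unbiased, and it is tempting to shrink it directly. Call an estimator *size-blind* if it depends only on the unordered list of pairs $(H_i,Y_i^{\rm obs})$. Every function of the pooled estimator is size-blind.

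**Proposition 2 (Cost of ignoring size).** Suppose that Assumption 1 holds, $W_i=1/N$, and sizes are bounded. Suppose also that a fraction of households bounded away from zero has effective size $r\ge2$. Under two-stage complete randomization, every size-blind estimator has worst-case risk at least
$$N^{-1}-\{C_*+o(1)\}\,r^{-2/3}N^{-4/3}.$$

The minimax risk has $\bar r$ in place of $r$. For example, consider the primary effect when half the households have size two and half have size six. Then $\bar r=3$, and size-blind estimators asymptotically obtain at most $2^{-2/3}\approx63$ percent of the available gain.

## 6 Student absenteeism revisited

The counts reported by Basse and Feller imply 3,169, 557, 115, 27, 6 and 2 households of sizes two through seven. Table 1 evaluates Corollary 4.2(a) at these sizes, under Assumption 2.

**Table 1.** Second-order term as a percentage of the unbiased benchmark $v$.

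| | Primary | Spillover |
|---|---|---|
| Household weights | 6.2 | 7.3 |
| Individual weights | 5.9 | 9.3 |

These figures omit the remainder in the expansion, so they are not finite-sample guarantees. By contrast, Proposition 1 holds in finite samples. Here $Nv\approx1.062$, so the unstratified IW estimator has worst-case risk at least 5.8 percent above $v$.

## 7 Discussion

For bounded outcomes and comparable weights, balanced two-stage randomization cannot be improved at second order. Post-stratified estimation can be improved, by the amount $\lambda$ in (1) and asymptotically by no more.

Several questions remain. We do not cover individual weights with highly skewed sizes, or designs that treat several members of a household. Our results also concern point estimation only. Finding the corresponding second-order limits for confidence intervals would be useful.

## Supplementary materials

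Constants in $O(\cdot)$ and $\lesssim$ may depend on $M$ and $L$, but not on $N$, the sizes, or the outcomes. The letter $C$ denotes an absolute constant. We hold $L$ fixed until Section E. Write $\omega_i=W_i/v$. Assumption 3 gives $v\asymp1/N$ and $\omega_i\asymp1$.

### A Preliminaries

Let $h(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. Then $\Psi(x)=x^2+h(x)$. The function $h$ is even and periodic. It is also subadditive: for $a,b\in[0,1]$, the quantity $h(a)+h(b)-h(a+b)$ equals $2ab$ or $2(1-a)(1-b)$. In particular, $\Psi(2x)\le4\Psi(x)$.

On $[j,j+1]$ we have $\Psi(x)=(2j+1)x-j(j+1)$. Hence $1\le x\Psi'(x)/\Psi(x)\le3$ for almost every $x>0$, and
$$\theta\Psi(x)\le\Psi(\theta x)\le\theta^3\Psi(x)\qquad(\theta\ge1).\tag{4}$$
Put $\psi_r(x)=\Psi(rx)/r^2$ and $\psi_\infty(x)=x^2$. These functions are even and convex, and $\kappa_r(t)=\psi_r(2t)/2$. Moreover,
$$0\le\psi_r(x)-x^2\le\frac1{4r^2},\qquad\max\{2t^2,|t|/r\}\le\kappa_r(t)\le2t^2+|t|/r.\tag{5}$$

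For $i\in S_k$, the numbers $\omega_i$ and $\bar\omega_k$ differ by a factor of at most $1+\varepsilon$. By (4) and (5), uniformly in $t$,
$$\kappa_{r_i}(\omega_it)=\{1+O(\varepsilon)\}\kappa^{(k)}(t)+O(N^{-2}).\tag{6}$$
Also $t^2/N\lesssim\tilde U(t)\lesssim(t^2+|t|)/N$, so
$$N^{-1/3}\lesssim\ell\lesssim N^{-1/4},\qquad\Lambda\gtrsim v\ell^2,\qquad\Lambda\gtrsim N^{-3/2},\qquad K\ell\to0.\tag{7}$$
Let $\alpha_k=Q_k(1)$. By (4) and (5),
$$\sum_k\alpha_k=1,\qquad Q_k\le L^3\alpha_k,\qquad|Q_k'|\le3L^2\alpha_k,\qquad\alpha_k\Lambda/v_k\lesssim\ell.\tag{8}$$

We have $Q\le1$ on $[-1,1]$ and $Q(x)\ge\min\{|x|,L\}$ elsewhere. The trial function $\cos(\pi x/2)$ on $[-1,1]$ gives $\nu\le\pi^2+1<11<Q(L)$. Thus $\nu$ lies below the essential spectrum and is a simple eigenvalue. Its eigenfunction $\varphi$ is positive and even, and is a decaying exponential outside $[-L,L]$. Since $Q\ge\mathbf 1\{|x|\ge1\}$, the value $\nu$ is at least a positive absolute constant.

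**Lemma A.1.** There is a Lipschitz function $\tilde\varphi$, supported on $[-L,L]$, with $\int\tilde\varphi^2=1$ and
$$\int(4\tilde\varphi'^2+Q\tilde\varphi^2)\le\nu+CL^{-3}.$$
Furthermore, $|\lambda/\Lambda-\nu|\le CL^{-3}+o(1)$.

*Proof.* Let $\chi$ equal one on $[-L/2,L/2]$, vanish outside $[-L,L]$, and be linear in between. Integration by parts and the eigenvalue equation give
$$\int\{4(\chi\varphi)'^2+Q\chi^2\varphi^2\}=\nu\int\chi^2\varphi^2+4\int\chi'^2\varphi^2.$$
Since $\int_{|x|>L/2}\varphi^2\le\nu/Q(L/2)\le22/L$, normalizing $\chi\varphi$ proves the first claim.

Let $\tilde\lambda$ be (1) with $\tilde U$ in place of $U$. The function $\tilde U(\ell x)/\Lambda$ dominates $Q(x)$ and equals it on $[-L,L]$. Rescaling therefore gives $\nu\le\tilde\lambda/\Lambda\le\nu+CL^{-3}$. Finally, (6) gives $\lambda=\{1+O(\varepsilon)\}\tilde\lambda+O(N^{-3})$. ∎

### B Variance of the stratum estimators

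Let $\gamma_i=n_i^{-1}\sum_j(y_{ij}-\bar y_i)^2$ and $m_i=\bar y_i+c_i-1$. Expanding the squares gives
$$d_i:=1-m_i^2-2\gamma_i=\tau_i^2+2h(c_i)+\frac2{n_i}\sum_jh(y_{ij}).\tag{9}$$

**Lemma B.1.** In each row of Definition 1, $d_i\ge\psi_{r_i}(\tau_i)$.

*Proof.* If $r_i=n_i$, subadditivity gives $h(n_i\tau_i)\le\sum_jh(y_{ij})+n_ih(c_i)$. Divide by $n_i^2$ and compare with (9).

The remaining case is the spillover effect under Assumption 2 with $n_i\ge3$. Here the $y_{ij}$ are the leave-one-out means of $n_i$ numbers in $[0,1]$ with mean $\bar y_i$. Hence $\gamma_i\le h(\bar y_i)/(n_i-1)^2\le h(\bar y_i)/4$. The last term of (9) equals $2\{h(\bar y_i)-\gamma_i\}$, which is at least $h(\bar y_i)$. Therefore
$$d_i\ge\tau_i^2+h(c_i)+h(\bar y_i)\ge\tau_i^2+h(\tau_i)=\psi_1(\tau_i).\qquad∎$$

The next lemma improves $\psi_r$ to $\kappa_r$ after averaging over households.

**Lemma B.2.** Let $c,\delta,d$ be random variables such that $c$ and $c+\delta$ lie in $[0,1]$ and $d\ge\max\{\psi_r(\delta),h(c)\}$, where $1\le r\le\infty$. Put $t=E\delta$, $\bar m=E(2c+\delta-1)$ and $D=Ed+\bar m^2$. For every $t_0>0$,
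$$D\ge(1-Ct_0)\,\kappa_r(\min\{|t|,t_0\}).$$

*Proof.* Replacing $(c,\delta)$ by $(1-c,-\delta)$ if needed, assume $t\ge0$. By Jensen's inequality,
$$D\ge\psi_r(t)\ge\kappa_r(t)/2.\tag{10}$$
We claim that also $D\ge(1-Ct)\kappa_r(t)$. If $t\le1/(2r)$, this follows from (10), because $\psi_r(t)=\kappa_r(t)$ there. If $t\ge1/5$ or $D\ge\kappa_r(t)$, it is trivial. In the remaining case, (5) gives $D<\kappa_r(t)\le5t^2/2$.

Let $A=\{c\le1/2\}$. Off $A$ we have $\delta\le1-c\le2d$, so $E[\delta;A]\ge t-5t^2$. On $A$ we have $c\le2d$, so
$$P(A)\le E(1-c)+2D=\frac{1-\bar m+t}2+2D\le\frac{1+Ct}2=:a.$$
The map $p\mapsto p\,\psi_r(x/p)$ is nonincreasing. Jensen's inequality on $A$ and (4) therefore give
$$D\ge a\,\psi_r\!\left(\frac{t-5t^2}a\right)\ge\left(\frac{1-5t}{1+Ct}\right)^3\kappa_r(t).$$
This proves the claim, and with it the lemma for $t\le2t_0$. For $t>2t_0$, use (10) and $\kappa_r(2t_0)\ge2\kappa_r(t_0)$. ∎

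Now consider the balanced two-stage design. Let $\mathcal C$ record the number of treated households in each stratum. Given $\mathcal C$, the $X_k$ are independent. Write
$$e_k=X_k-E[X_k\mid\mathcal C],\qquad\beta_k=E[X_k\mid\mathcal C]-\tau^{(k)},\qquad x_k=\frac{v\tau^{(k)}}{\ell v_k}.$$

**Lemma B.3.** We have $\|\beta_k\|_4\lesssim1/N$, $\|e_k\|_4\lesssim\sqrt{v_k}$, and
$$Ee_k^2\le v_k-\{1-o(1)\}\Lambda Q_k(x_k)+O(N^{-2}).$$

*Proof.* Write $s=N^{(k)}$. The claims are immediate if $s=1$, so let $s\ge2$. The treated fraction $p$ of the stratum has mean $1/2+O(1/N)$ and variance at most $1/(4s)$. By Hoeffding's (1963) inequality for sampling without replacement, $P(|p-1/2|>1/4)$ is exponentially small in $s$.

Both $X_k$ and $\tau^{(k)}$ are $O(s/N)$, and $\beta_k$ vanishes unless $p\in\{0,1\}$. This bounds $\beta_k$. When $|p-1/2|\le1/4$, Hoeffding's inequality at each stage gives $E[e_k^4\mid\mathcal C]\lesssim s^2/N^4$. Together with the tail bound for $p$, this bounds $\|e_k\|_4$.

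Let $S^2(\cdot)$ denote the variance over the stratum, with divisor $s-1$. For $0<p<1$, Neyman's variance formula plus the second-stage variance gives
$$E[e_k^2\mid\mathcal C]=\frac1p\sum_{S_k}W_i^2\gamma_i+s\left\{\frac{S^2(W(\bar y-\frac12))}p+\frac{S^2(W(c-\frac12))}{1-p}-S^2(W\tau)\right\}.$$
The identity $1/p=2-4(p-\frac12)+4(p-\frac12)^2/p$ shows that $E[p^{-1};0<p<1]=2+O(1/s)$. The same holds for $1-p$. Each $S^2$ above is $O(N^{-2})$, so the parallelogram law and (9) yield
$$Ee_k^2=v_k-\sum_{S_k}W_i^2d_i-\frac1s\Big(\sum_{S_k}W_im_i\Big)^2+O(N^{-2}).$$

Let $\bar d$ and $\bar m$ be averages with probabilities $W_i/w_k$. The two subtracted terms total at least $v_k(\bar d+\bar m^2)/(1+\varepsilon)$. By Lemma B.1, (4) and (5), we have $(1+\varepsilon)d_i\ge\psi_{r^{(k)}}(\tau_i)$. Apply Lemma B.2 to $(c_i,\tau_i,(1+\varepsilon)d_i)$ under these probabilities. Here $t=\tau^{(k)}/w_k=\bar\omega_k\ell x_k$, and we take $t_0=\bar\omega_k\ell L$. The subtracted terms then total at least $\{1-O(\varepsilon+\ell)\}\Lambda Q_k(x_k)$. ∎

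### C Upper bound

The following lemma controls the combined bias for every configuration of stratum effects.

**Lemma C.1.** The functions in (2) satisfy $|f_k|,|f_k'|,|f_k''|\lesssim\alpha_k$, the last almost everywhere. For all real $x_1,\dots,x_K$,
$$\sum_k\{2f_k'(x_k)-Q_k(x_k)\}+\Big\{\sum_kf_k(x_k)\Big\}^2\le-\nu.\tag{11}$$

*Proof.* The function $Q_k'\varphi^2$ is odd, is nonnegative on the positive half-line, and vanishes outside $[-L,L]$. Hence $f_k'$ is even and nonpositive, and it vanishes outside $[-L,L]$.

Let $g=2\varphi'/\varphi$. The eigenvalue equation reads
$$2g'+g^2=Q-\nu.\tag{12}$$
Differentiating gives $(\varphi^2g')'=Q'\varphi^2/2$. Since $g'=0$ to the left of $-L$ and $g(0)=0$, we obtain $g=\sum_kf_k$. Thus $g$ is nonincreasing, and $\varphi$ is nonincreasing on $[0,\infty)$. For $x\ge0$, it follows that
$$|f_k'(x)|=\frac1{2\varphi(x)^2}\int_x^\infty Q_k'\varphi^2\le\frac{Q_k(L)}2.$$
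Differentiating (2) gives $f_k''=Q_k'/2-gf_k'$. The stated bounds now follow from (8).

By monotonicity, $\sum_kf_k(x_k)$ lies between $g(\max_kx_k)$ and $g(\min_kx_k)$. It therefore equals $g(x^*)$ for some $x^*$. Set
$$G_k(x)=2f_k'(x)-Q_k(x)+2g(x^*)f_k(x).$$
Its derivative is $2\{g(x^*)-g(x)\}f_k'(x)$, which is nonnegative for $x<x^*$ and nonpositive for $x>x^*$. So every $G_k$ is maximized at $x^*$. By (12),
$$\sum_kG_k(x_k)\le\sum_kG_k(x^*)=g(x^*)^2-\nu.$$
Subtracting $g(x^*)^2$ gives (11). ∎

We now bound the risk of (3). Put $F=\sum_kf_k(x_k)$ and $\theta_k=\Lambda f_k'(x_k)/v_k$. By (8), $|F|\lesssim1$ and $|\theta_k|\lesssim\ell$. Recall that $v/\ell=\sqrt\Lambda$. A Taylor expansion of each $f_k$ around $x_k$ gives
$$\hat\tau^*-\tau=\sum_k(1+\theta_k)e_k+\sqrt\Lambda\,F+\sum_k\{(1+\theta_k)\beta_k+R_k\}.$$
Here $R_k$ is a function of $X_k$, and
$$\|R_k\|_2\lesssim\sqrt\Lambda\,\alpha_k\frac{\Lambda}{v_k^2}\|e_k+\beta_k\|_4^2\lesssim\sqrt\Lambda\,\frac{\alpha_k\Lambda}{v_k}\lesssim\ell\sqrt\Lambda.$$
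Since $1/N\asymp\ell\sqrt\Lambda$, the last sum has $L^2$ norm $O(K\ell\sqrt\Lambda)$. Its square and its product with $\sqrt\Lambda F$ therefore have expectation $o(\Lambda)$.

For its product with the first sum, conditional independence gives $Ee_kR_l=0$ for $k\ne l$. Also $Ee_k\beta_l=0$ for all $k,l$. The remaining terms satisfy
$$\sum_k|Ee_kR_k|\lesssim\Lambda\sum_k\sqrt{\alpha_k}\sqrt{\alpha_k\Lambda/v_k}\lesssim\Lambda\sqrt{K\ell}=o(\Lambda).$$
The $e_k$ are centered and uncorrelated, so
$$E(\hat\tau^*-\tau)^2=\sum_k(1+\theta_k)^2Ee_k^2+\Lambda F^2+o(\Lambda).$$
Now apply Lemma B.3. We have $\sum_k\theta_k^2v_k\lesssim\ell\Lambda$, $\sum_kQ_k(x_k)\le L^3$ and $K/N^2=o(\Lambda)$. By (11), uniformly over potential outcomes,
$$E(\hat\tau^*-\tau)^2\le v+\Lambda\Big[\sum_k\{2f_k'(x_k)-Q_k(x_k)\}+F^2\Big]+o(\Lambda)\le v-\nu\Lambda+o(\Lambda).\tag{13}$$

### D Lower bound

We bound the Bayes risk under a prior on binary populations. The argument uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The direction of differentiation is chosen so that the assignments cancel to the required order.

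**Step 1: The prior.** Draw $t$ from the density $\ell^{-1}\tilde\varphi(t/\ell)^2$, with $\tilde\varphi$ as in Lemma A.1. Independently draw $u_0,\dots,u_K$ from the density $\cos^2(\pi u/2)$ on $[-1,1]$, which has finite Fisher information. Write $\vartheta=(t,u_0,\dots,u_K)$. For $i\in S_k$, set
$$t_i=\omega_it,\qquad z_i=\ell^{3/2}\omega_i(\omega_iu_0+u_k).$$

Given $\vartheta$, generate households independently. Draw $c_i\in\{0,1\}$ with mean $(1+z_i-t_i)/2$. Call the household *eligible* if $c_i=0$ and $t\ge0$, or if $c_i=1$ and $t<0$. This event has probability $P_i=1/2+O(\ell)$.

Start with $r_i$ copies of the bit $c_i$. In an eligible household, flip a uniformly chosen set of them. The number flipped has mean $r_i|t_i|/P_i$ and is supported on the floor and ceiling of that mean. If $r_i=n_i$, the resulting bits are the $y_{ij}$. If $r_i=1$, every $y_{ij}$ equals the single resulting bit.

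To realize these summaries, give every member control outcome $c_i$, and define the outcomes when member $j$ is treated as follows.

- For the primary effect, member $j$ has outcome $y_{ij}$ and the others have outcome zero.
- For the spillover effect, member $j$ has outcome zero and the others have outcome $y_{ij}$.

The first construction always satisfies Assumption 2. The second does so when $n_i=2$ or $r_i=1$, as required. In both, a household reveals only the bit $Y_i^{\rm obs}$.

We have $E[\tau_i\mid\vartheta]=t_i$. By (4) and (6),
$$q_i:=E[\tau_i^2\mid\vartheta]=P_i\,\psi_{r_i}(t_i/P_i)=\{1+o(1)\}\kappa^{(k)}(t)+O(N^{-2}).\tag{14}$$

**Step 2: The observations.** Let $\sigma_i=2H_i-1$ and $\xi_i=\sigma_i(2Y_i^{\rm obs}-1)\in\{-1,1\}$. Condition on $\vartheta$, on the history before household $i$ is observed, and on its assignment. The household's potential outcomes still have their prior law given $\vartheta$. Thus $\xi_i$ has mean $\mu_i=t_i+\sigma_iz_i$, whichever member is treated. In the order of visiting, the $\xi_i-\mu_i$ are martingale differences given $\vartheta$.

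Only eligible households have $\tau_i\ne0$. Hence $\tau_i\xi_i$ has conditional mean $|t_i|$ under control and $2q_i-|t_i|$ under treatment. The conditional covariance of $\tau_i$ and $\xi_i$ is therefore
$$b_i=(1+\sigma_i)q_i-\sigma_i|t_i|-t_i\mu_i.$$

Include all external randomization in the data. Given $\vartheta$ and the data, households are independent, each conditioned on its own observed bit. A regression on a binary variable is linear, so
$$T:=E[\tau\mid\vartheta,\text{data}]=t+\sum_iW_ib_i\frac{\xi_i-\mu_i}{1-\mu_i^2}.$$
We may assume that the estimator lies in $[-1,1]$. It then satisfies
$$E(\hat\tau-\tau)^2=E(\hat\tau-T)^2+E\sum_iW_i^2\left\{q_i-t_i^2-\frac{b_i^2}{1-\mu_i^2}\right\}.\tag{15}$$

**Step 3: The score.** The joint density $p$ of $\vartheta$ and the data is the prior density, times $\prod_i(1+\xi_i\mu_i)/2$, times design factors that do not involve $\vartheta$. Define
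$$\mathcal D=v\,\partial_t+v\ell^{-3/2}\Big\{|t|\,\partial_{u_0}-\sum_k\kappa^{(k)}(t)\,\partial_{u_k}\Big\},\qquad Z=\mathcal D\log p.$$
No coefficient of $\mathcal D$ depends on the variable it differentiates, and the prior density vanishes at the boundary of its support. Hence $\int\mathcal Dp\,d\vartheta=0$, that is, $E[Z\mid\text{data}]=0$.

We have $\mathcal D\mu_i=W_i\eta_i$, where $\eta_i=1+\sigma_i\{|t_i|-\kappa^{(k)}(t)\}$. Therefore
$$Z=Z_0+\sum_iW_i\eta_i\frac{\xi_i-\mu_i}{1-\mu_i^2},$$
where $Z_0$ is $\mathcal D$ applied to the log prior density. Integration by parts gives $E[tZ_0]=-v$. The scores of the $u_k$ are independent and centered given $t$, and $|t|,\kappa^{(k)}(t)\lesssim\ell$. Thus
$$EZ_0^2=4\Lambda\int\tilde\varphi'^2+O(Kv^2/\ell)=4\Lambda\int\tilde\varphi'^2+o(\Lambda).$$

Expanding $E(\hat\tau-T-Z)^2\ge0$ and using $E[\hat\tau Z]=0$ gives $E(\hat\tau-T)^2\ge-2E[TZ]-EZ^2$. Evaluate the right side using orthogonality of martingale differences, and substitute in (15):
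$$E(\hat\tau-\tau)^2\ge2v-EZ_0^2+E\sum_iW_i^2\left\{q_i-t_i^2-\frac{(\eta_i+b_i)^2}{1-\mu_i^2}\right\}.\tag{16}$$

**Step 4: Cancellation.** Abbreviate $\kappa=\kappa^{(k)}(t)$. The terms $\sigma_i|t_i|$ cancel, leaving
$$\eta_i+b_i=1+q_i+\sigma_i(q_i-\kappa)-t_i\mu_i.$$
Since $t_i,\mu_i=O(\ell)$ and $(\mu_i-t_i)^2=z_i^2$, the expression in braces in (16) equals
$$-1-q_i-2\sigma_i(q_i-\kappa)-z_i^2+O\{(q_i+\kappa+\ell^2)^2\}.$$
By (14), this is $-1-\{1+o(1)\}\kappa+O(\ell^3)$ for either value of $\sigma_i$. Now sum over households, using $v\ell^3=o(\Lambda)$ and $E\tilde U(t)=\Lambda\int Q\tilde\varphi^2$. For every design and estimator,
$$E(\hat\tau-\tau)^2\ge v-\Lambda\int(4\tilde\varphi'^2+Q\tilde\varphi^2)-o(\Lambda)\ge v-\{\nu+CL^{-3}+o(1)\}\Lambda.\tag{17}$$

### E Proofs of the main results

**Proof of Theorem 4.1.** Worst-case risk is at least Bayes risk, and $\nu$ is bounded above and below by positive absolute constants. Combining (13), (17) and Lemma A.1 gives
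$$\limsup_{N\to\infty}\ \sup_{\text{sizes, weights}}\frac{|R^*-v+\lambda|}\lambda\le CL^{-3}$$
for every sufficiently large fixed $L$. The same bound holds with the worst-case risk of (3) in place of $R^*$. Letting $L\to\infty$ sufficiently slowly proves the expansion and its attainment. The prior in Section D is supported on binary outcomes, which proves the last claim. ∎

**Proof of Corollary 4.2.** Let $a=v^{-1}\sum_iW_i^3/r_i$ and $b=v^{-2}\sum_iW_i^4$. Then $a\asymp1/(N\bar r)$ and $b\asymp1/N$. By (5),
$$\max\{a|t|,2bt^2\}\le U(t)\le a|t|+2bt^2.$$

With $a|t|$ in place of $U$, the minimizer of (1) is proportional to $\mathrm{Ai}(|t|/\ell_A-\zeta)$, where $\ell_A=(4v^2/a)^{1/3}$. The minimum is $a\ell_A\zeta=C_*(va)^{2/3}$. Using the same trial function for $U$ adds $O(b\ell_A^2)$, a relative error of $O\{(\bar r^4/N)^{1/3}\}$. This proves (a).

With $2bt^2$ in place of $U$, the minimizer is a Gaussian of width $\asymp N^{-1/4}$, and the minimum is $v\sqrt{8b}$. Using this trial function for $U$ adds $O(aN^{-1/4})$, a relative error of $O(N^{1/4}/\bar r)$. This proves (b).

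Part (c) follows by substituting $t=N^{-1/4}x$ in (1). ∎

**Proof of Proposition 1.** Consider populations in which every outcome in household $i$ equals a bit $y_i$ under treatment and a bit $c_i$ under control. First draw all these bits independently and uniformly. Let $p_i=P(H_i=1)$.

The $2N$ variables $H_i(2y_i-1)$ and $(1-H_i)(1-2c_i)$ are orthogonal, with second moments $p_i$ and $1-p_i$. An unobserved bit remains uniform given the data. For an unbiased estimator, it follows that
$$E[\hat\tau H_i(2y_i-1)]=E[\hat\tau(2y_i-1)]=E[\tau(2y_i-1)]=W_i/2,$$
and likewise for the control variable. Bessel's inequality gives
$$E\hat\tau^2\ge\sum_i\frac{W_i^2}4\left(\frac1{p_i}+\frac1{1-p_i}\right)\ge v.$$
Now instead take $y_i=c_i$, still uniform and independent across households. The law of the data is unchanged, but $\tau=0$. The worst-case risk is therefore at least $v$.

Conversely, assign households by independent fair coins and choose treated members uniformly. The estimator $\sum_iW_i(2H_i-1)(2Y_i^{\rm obs}-1)$ is unbiased. By (9), its variance is $\sum_iW_i^2(1-d_i)\le v$.

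Basse and Feller's estimator is the difference in means of $NW_iY_i^{\rm obs}$. When $y_i=c_i$, its variance is at least $4N\,S^2(Wc)$, with $S^2$ taken over all households. Averaging over uniform bits gives $(2Nv-1-v)/(N-1)$. This is at least $2v-1/N$ because $v\ge1/N$. ∎

**Proof of Proposition 2.** Clip the estimator to $[-1,1]$, which cannot increase its risk. Apply it to an auxiliary experiment in which all $N$ households have size $r$, using the prior of Section D. By (17), Lemma A.1 and the proof of Corollary 4.2(a), its Bayes risk is at least
$$N^{-1}-\{C_*+CL^{-3}+o(1)\}\,r^{-2/3}N^{-4/3}.$$

Given $\vartheta$, households have $\tau_i\ne0$ independently, each with probability at most $r|t_i|=o(1)$. Except with probability exponentially small in $N$, there are therefore fewer such households than there are households of size $r$ in the actual experiment. Place their potential outcomes in those households.

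Every other auxiliary household has $y_{ij}=c_i$ for all $j$, which can be realized at any size. Complete randomization is exchangeable, so this transfer preserves both $\tau$ and the law of the unordered list $(H_i,Y_i^{\rm obs})$. The worst-case risk in the actual experiment is thus at least the Bayes risk above, minus an exponentially small term. Letting $L\to\infty$ completes the proof. ∎
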